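# The Minimax Rate of Tree-Flow Denoising for Every Profile of Leak Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative flow on a known rooted tree is observed in Gaussian noise of known variance. Its leaks have unknown locations, and their sizes are bounded by an arbitrary given list of numbers. We determine the minimax squared risk up to universal constants, for every tree and every list. One polynomial-time estimator, which is not told the list, attains all these rates up to a constant factor and an additive term of the order of the noise variance. The result covers the known rates for a bounded root flow and for piecewise constant isotonic sequences. It also identifies the easiest and hardest trees in the minimax sense. If the leaks lie in an $\ell_p$ ball with $0<p\le1$, the star is easiest and the path is hardest, up to constants depending on $p$. If only the number of leaks is bounded, the path is easiest and the star is hardest, up to universal constants.

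## 1 The model and the rate

Let $T$ be a rooted tree with $N$ vertices and root $o$. Write $\chi_v\in\mathbb R^N$ for the indicator of the path from $o$ to $v$, and $h$ for the largest number of vertices on such a path. A *flow* is a vector
$$\mu=\sum_v s_v\chi_v,\qquad s_v=\mu_v-\sum_{u\in\mathrm{ch}(v)}\mu_u\ge0 .$$
It has a *leak* of size $s_v$ at $v$ if $s_v>0$. The data are $Y=\mu+\sigma G$ with $G\sim N(0,I_N)$, and both $T$ and $\sigma>0$ are known. For a class $\Theta$ of flows put
$$R(\Theta)=\inf_{\hat\mu}\sup_{\mu\in\Theta}\mathbb E_\mu\|\hat\mu-\mu\|^2 .$$
We do not divide by $N$. The constants $c,C$, and those implicit in $\asymp$, are positive and universal unless they carry a parameter as a subscript.

The model is due to Chatterjee and Lafferty [2], and Lafferty [6] asked whether the star is the easiest tree and the path the hardest. For least squares over the flow cone neither is true: parallel arms are harder than the path [2], and Ferudun [4] showed that brooms can be easier than the star. Wang [11] found the minimax risk on every tree when the root flow $\sum_v s_v$ is bounded. That constraint does not distinguish a few large leaks from many small ones. We determine how the risk depends on all the leak sizes.

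A *profile* is a finite list $a=(a_1,\dots,a_n)$ of nonnegative numbers, with total $|a|=\sum_i a_i$. Define
$$\Theta_T(a)=\Big\{\sum_{i=1}^n s_i\chi_{v_i}:\ 0\le s_i\le a_i,\ v_i\in T\Big\},$$
where the $v_i$ may coincide. Every class that is closed under shrinking and relocating leaks is a union of these sets. Examples are the flows with at most $k$ leaks, the flows with $\sum_v s_v^p\le V^p$ for $0<p\le1$, and their intersections.

A *segment* is a path directed away from the root, and its length $|I|$ is its number of vertices. For positive integers $D,r$, let $W_D(r)$ be the largest size of a family of disjoint segments for which some set $A$ of at most $D$ vertices satisfies
$$|I|\ge r\quad\text{and}\quad \operatorname{dist}(I,A)\le2|I|\qquad\text{for every } I \text{ in the family.}$$
We call the vertices of $A$ *anchors*. Set
$$w_D(r)=\min\Big\{D,\ \Big\lfloor\log_2\Big(1+\frac{W_D(r)}D\Big)\Big\rfloor\Big\},\qquad
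f_D(s)=\max_{r\ge1}\min\Big\{w_D(r),\ \frac s\sigma\sqrt{r\,w_D(r)}\Big\},$$
and
$$D_T(a)=\min\Big\{D\ge1:\ \sum_i f_D(a_i)<D\Big\}. \tag{1}$$
Informally, $f_D(s)$ is the number of bits worth spending to locate a leak of size $s$ when $D$ bits are available in all.

**Theorem 1.** *Let $T$ be any finite rooted tree and let $\sigma>0$. For every nonempty family $\mathcal A$ of profiles,*
$$R\Big(\bigcup_{a\in\mathcal A}\Theta_T(a)\Big)\asymp\min\Big\{h\sup_{a\in\mathcal A}|a|^2,\ \sigma^2\sup_{a\in\mathcal A}D_T(a)\Big\}. \tag{2}$$
*Moreover, there is an estimator $\hat\mu$, computed from $(Y,T,\sigma)$ in a number of arithmetic operations polynomial in $N$, such that*
$$\mathbb E_\mu\|\hat\mu-\mu\|^2\le C\sigma^2D_T(a)\qquad\text{for every profile } a \text{ and every } \mu\in\Theta_T(a). \tag{3}$$

Thus $\hat\mu$ has risk at most $C(R(\Theta)+\sigma^2)$ on all these classes $\Theta$ at once. In (3) one may take $a$ to be the list of the true leak sizes.

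Let $P_N$ be the path rooted at an end, and $S_N$ the star rooted at its hub.

**Corollary 2.** *Let $T$ have $N\ge2$ vertices.*

*(a) For $1\le k\le N$, the minimax risk $R^0_T$ over flows with at most $k$ leaks satisfies*
$$R_T^0\asymp\sigma^2k\log\Big(1+\frac{W_k(1)}k\Big),\qquad cR^0_{P_N}\le R^0_T\le CR^0_{S_N}.$$
*Here $R^0_{P_N}\asymp\sigma^2k\log\log(16N/k)$ and $R^0_{S_N}\asymp\sigma^2k\log(1+N/k)$.*

*(b) Let $0<p\le1$ and $V>0$. Put $\Lambda_T(D)=\max_r r^{p/2}w_D(r)^{1-p/2}$, and let $D_p$ be the least positive integer $D$ with $(V/\sigma)^p\Lambda_T(D)<D$. The minimax risk $R^p_T$ over flows with $\sum_v s_v^p\le V^p$ satisfies*
$$R^p_T\asymp\min\{hV^2,\sigma^2D_p\},\qquad c_pR^p_{S_N}\le R^p_T\le C_pR^p_{P_N}.$$

*(c) Put $\psi(x)=\log(1+\log(1+x))$. For every profile, $D_{P_N}(a)\asymp\min\{N,D_\psi\}$, where $D_\psi$ is the least positive integer $D$ with*
$$\sum_i\psi\Big(\min\Big\{\frac{a_i}\sigma\sqrt{\frac ND},\ \frac ND\Big\}\Big)<D .$$

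For minimax risk, then, Lafferty's ordering holds up to constants at each fixed $p\in(0,1]$ and is reversed at $p=0$. Part (c) concerns ordinary isotonic regression, where the leaks are the jumps. The behavior of $\psi$ near zero produces the cube-root rate [12], and its behavior at infinity produces the iterated logarithm of Gao, Han and Zhang [5].

## 2 Four facts about segments and leaks

By scaling, take $\sigma=1$ from now on. Attach an auxiliary parent $\partial$ to the root and put $\chi_\partial=0$, so that a leak placed at $\partial$ is no leak. Identify each vertex with the edge to its parent. Then $\chi_u-\chi_v$ equals $\pm1$ on the edges between $u$ and $v$ and vanishes elsewhere. In particular,
$$\|\chi_u-\chi_v\|^2=\operatorname{dist}(u,v).$$
When $u$ is an ancestor of $v$, write $(u,v]$ for the segment with indicator $\chi_v-\chi_u$, and call $u,v$ its *ends*.

Let $Q(r)$ be the largest number of disjoint segments of length at least $r$. From the definitions,
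$$\min\{D,Q(r)\}\le W_D(r)\le Q(r)\le N/r,\qquad W_{D+D'}(r)\le W_D(r)+W_{D'}(r). \tag{4}$$
Hence $w_D(r)=0$ exactly when $Q(r)<D$, and $D_T(a)\le N+1$. The function $f_D$ is nondecreasing and $f_D(s)/s$ is nonincreasing, so $f_D$ is subadditive.

**Lemma 3.** *If $\sum_i f_{D'}(a_i)\ge\varepsilon D'$ with $0<\varepsilon\le1$, then $D_T(a)\ge\varepsilon^2D'/4$.*

*Proof.* We may assume that $D:=D_T(a)\le D'$. If $w_D(r)<D$, then (4) gives $w_{D'}(r)\le w_D(r)+1$, with $w_{D'}(r)=0$ when $w_D(r)=0$. Thus $w_{D'}(r)\le2w_D(r)$. If $w_D(r)=D$, the $r$-th term of $f_D(a_i)$ equals $a_i\sqrt{rD}$, because $f_D(a_i)<D$. The $r$-th term of $f_{D'}(a_i)$ is at most $a_i\sqrt{rD'}$. Therefore $f_{D'}(a_i)\le2\sqrt{D'/D}\,f_D(a_i)$, and summing gives $\varepsilon D'\le2\sqrt{DD'}$. $\square$

The *depth* of $v$ is $\operatorname{dist}(v,\partial)$. For $\ell=1,2,4,\dots$, let the net $\mathcal N_\ell$ consist of the vertices whose depth is divisible by $\ell$ and which are the first vertex of some segment of length $\ell$. These segments are disjoint, so $|\mathcal N_\ell|\le Q(\ell)$. The nets decrease with $\ell$, and $\mathcal N_1=T$.

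The *rank* $\rho(v)$ is the largest $\ell$ with $v\in\mathcal N_\ell$. Let $\pi_\ell(v)$ be the deepest ancestor of $v$, possibly $v$ itself, in $\mathcal N_\ell\cup\{\partial\}$. Inspecting the ancestors at distances $\ell-1,\dots,2\ell-2$ shows that
$$\operatorname{dist}(v,\pi_\ell(v))\le2\ell-2. \tag{5}$$
Define
$$U_D(r)=\max_{|A|\le D}\#\{y:\ \rho(y)\ge r,\ \operatorname{dist}(y,A)\le2\rho(y)\}.$$
Like $W_D(r)$, this is subadditive in $D$ and nonincreasing in $r$.

**Lemma 4.** $U_D(r)\le4W_D(r)$.

*Proof.* Partition $T$ into paths by joining each nonleaf to a child with a tallest subtree. Fix an optimal $A$. To each counted vertex $y$ assign the $\rho(y)$ consecutive vertices of its path that start at $y$. Their depths form a dyadic interval, so any two of these distinct segments are nested or disjoint. Keep at least half of them, with all values of $\log_2|I|$ of the same parity.

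In the forest ordered by inclusion, at least half of the kept segments have at most one child. If $I$ has no child, select $I$. If its only child is $J$, then $|J|\le|I|/4$, and we select a longest component $I^*$ of $I\setminus J$. It satisfies $|I^*|\ge\frac32|J|\ge r$ and $\operatorname{dist}(I^*,A)\le3|J|\le2|I^*|$. The selected segments are disjoint. $\square$

**Lemma 5.** *Let $o\in A$, let $K,D,r$ be positive integers, and put*
$$A'=A\cup\{y:\ \rho(y)\ge r,\ \operatorname{dist}(y,A)\le K\rho(y)\}.$$
*Then $|A'|+D\le(|A|+D)\,(1+U_D(r)/D)^{K+3}$.*

*Proof.* Put $\Gamma(B)=B\cup\{y:\rho(y)\ge r,\ \operatorname{dist}(y,B)\le2\rho(y)\}$. Subadditivity gives
$$|\Gamma(B)|+D\le(|B|+D)(1+U_D(r)/D).$$
It is therefore enough to show that $A'\subset\Gamma^{K+3}(A)$.

Take $y\in A'\setminus A$ and let $\ell=\rho(y)$. Let $v$ travel to $y$ from a nearest point of $A$. The point $\pi_\ell(v)$ starts within $2\ell$ of $A$ and ends at $y$. It changes only when $v$ crosses an edge whose lower vertex lies in $\mathcal N_\ell$, and it then moves by exactly $\ell$. The route has an ascending and a descending part, of total length at most $K\ell$, so there are at most $K+2$ changes.

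Each value other than $\partial$ has rank at least $\ell$, and is reached from the previous value by one application of $\Gamma$. A value that follows $\partial$ is reached from $o$. $\square$

The last fact depends on the leaks being nonnegative. Near a given flow, a leak needs to be located only to within a fixed fraction of its distance from that flow's leaks and branch points.

**Lemma 6.** *Let $A$ contain $o$ and be closed under taking deepest common ancestors. Let $\nu$ be a flow whose leaks lie in $A$, and let $0<\varepsilon\le1/4$. For each vertex $u$, let $u'$ be an ancestor with $\operatorname{dist}(u,u')\le\varepsilon\operatorname{dist}(u,A)$. Then every flow $\mu=\sum_u s_u\chi_u$ satisfies*
$$\Big\|\mu-\sum_u s_u\chi_{u'}\Big\|^2\le4\varepsilon\|\mu-\nu\|^2 .$$

*Proof.* For $z\in A$, let $I_z=(z^-,z]$, where $z^-$ is the deepest proper ancestor of $z$ in $A\cup\{\partial\}$. The closure assumption makes these segments disjoint. The span $L$ of their indicators contains $\nu$. Let $\bar\chi_u$ be the component of $\chi_u$ orthogonal to $L$, and put $d(u)=\operatorname{dist}(u,A)$.

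Let $x$ be the deepest ancestor of $u$ in $\bigcup_z I_z$. Suppose that $x$ is the $t$-th of the $n$ vertices of $I_z$. Then
$$\bar\chi_u=\Big(\mathbf 1_{(z^-,x]}-\frac tn\mathbf 1_{I_z}\Big)+\mathbf 1_{(x,u]} .$$
Since $\min\{t,t'\}\ge tt'/n$ for $t,t'\le n$, all inner products $\langle\bar\chi_u,\bar\chi_v\rangle$ are nonnegative. Also,
$$\|\bar\chi_u\|^2=\frac{t(n-t)}n+\operatorname{dist}(x,u)\ge\frac{d(u)}2 .$$

Put $J_u=(u',u]$. If $J_u$ meets $J_v$, then $\|\bar\chi_u-\bar\chi_v\|^2\le\operatorname{dist}(u,v)\le\varepsilon(d(u)+d(v))$. Polarization gives $\langle\bar\chi_u,\bar\chi_v\rangle\ge(d(u)+d(v))/8$, while $|J_u\cap J_v|\le\varepsilon(d(u)+d(v))/2$. Hence $|J_u\cap J_v|\le4\varepsilon\langle\bar\chi_u,\bar\chi_v\rangle$ for all $u,v$, and
$$\Big\|\sum_u s_u\mathbf 1_{J_u}\Big\|^2\le4\varepsilon\Big\|\sum_u s_u\bar\chi_u\Big\|^2\le4\varepsilon\|\mu-\nu\|^2 .\qquad\square$$

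## 3 The upper bound

Give each vertex the weight
$$g_D(v)=1+\big\lfloor\log_2\big(1+U_D(\rho(v))/D\big)\big\rfloor ,$$
which is nonincreasing in the rank. Let $\mathcal M_D$ be the set of flows whose leak locations have total weight at most $5D$. This model does not depend on a profile. We show that it has local dimension $O(D)$, and that it approximates $\Theta_T(a)$ when $D=D_T(a)$.

**Proposition 7.** *For $\nu\in\mathcal M_D$ and $t>0$, the set $\{\mu\in\mathcal M_D:\|\mu-\nu\|\le t\}$ is covered by at most $e^{CD}$ balls of radius $t/2$ centered in $\mathcal M_D$.*

*Proof.* Let $A$ consist of $o$, the leak locations of $\nu$, and their deepest common ancestors. Then $|A|\le10D$. Put $\varepsilon=2^{-8}$, $K=8/\varepsilon$, and $F=\{y:\operatorname{dist}(y,A)\le K\rho(y)\}$.

For each $u$, let $\ell$ be the largest power of two with $2\ell-2\le\varepsilon\operatorname{dist}(u,A)$, and put $u'=\pi_\ell(u)$. By (5) and $o\in A$, we have $u'\ne\partial$. Moreover $\rho(u')\ge\max\{\ell,\rho(u)\}$ and $\operatorname{dist}(u',A)\le2\operatorname{dist}(u,A)\le K\ell$. Thus $u'\in F$ and $g_D(u')\le g_D(u)$. By Lemma 6, every $\mu$ in the set is within $t/8$ of a flow whose leaks lie in a subset of $F$ of weight at most $5D$.

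We count these subsets. Apply Lemma 5 with $r$ equal to the least rank among the points of $F$ of weight $i$. It shows that there are at most $11D\,2^{(K+3)i}$ such points. Hence $\sum_{y\in F}2^{-(K+4)g_D(y)}\le11D$, and the number of subsets is at most
$$2^{5(K+4)D}\prod_{y\in F}\big(1+2^{-(K+4)g_D(y)}\big)\le e^{CD}.$$

For each subset, the vectors $\chi_y$ span a space of dimension at most $5D$. The part of this space within $2t$ of $\nu$ is covered by $33^{5D}$ balls of radius $t/8$. Enlarge the radii to $t/4$, discard the balls that miss $\mathcal M_D$, and recenter the others in $\mathcal M_D$ with radius $t/2$. $\square$

**Proposition 8.** *If $\mu=\sum_v s_v\chi_v$ is a flow with $\sum_v f_D(s_v)<D$, then $\|\nu-\mu\|^2\le80D$ for some $\nu\in\mathcal M_D$.*

*Proof.* If $D>N$, all weights equal one and $\mu\in\mathcal M_D$. Otherwise $f=f_D$ is positive and continuous on $(0,\infty)$. The function $H(s)=s^2/f(s)$ satisfies $\lambda H(s)\le H(\lambda s)\le\lambda^2H(s)$ for $\lambda\ge1$. So for $\ell=1,2,4,\dots$ there is a unique $\tau_\ell>0$ with $\ell\tau_\ell^2=f(\tau_\ell)$, and
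$$\sqrt2\le\tau_\ell/\tau_{2\ell}\le2 .$$
Taking $r=\ell$ in the definition of $f$ gives $f(\tau_\ell)\ge\min\{w_D(\ell),\sqrt{w_D(\ell)f(\tau_\ell)}\}$. Therefore
$$w_D(\ell)\le f(\tau_\ell). \tag{6}$$

*Clusters.* Process $\ell=1,2,4,\dots$ in order. While some ball of radius $4\ell$ in $T$ contains remaining leaks of total size at least $\tau_\ell$, remove an inclusion-minimal such set of leaks. Call it a cluster of scale $\ell$. Since $\tau_\ell\to0$, every leak is eventually removed. If $n_\ell$ is the number of clusters of scale $\ell$, subadditivity gives
$$\sum_\ell n_\ell\,\ell\tau_\ell^2=\sum_\ell n_\ell f(\tau_\ell)<D. \tag{7}$$
By minimality, a cluster with several leaks has total size below $2\tau_\ell$. So does a single leak removed at a scale $\ell\ge2$, since its size is below $\tau_{\ell/2}$.

Independently in each cluster, choose a leak $u$ with probability proportional to $s_u$. Put the whole size of the cluster at $\pi_\ell(u)$, where $\ell$ is its scale. Call the resulting flow $\nu$.

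*Weight.* By (6) and (7), $w_D(\ell)<D$ at every scale that occurs, so the truncation in $w_D(\ell)$ is inactive. If $w_D(\ell)\ge1$, Lemma 4 bounds the weight of a point of $\mathcal N_\ell$ by $3+w_D(\ell)\le4f(\tau_\ell)$. These clusters contribute at most $4D$ in all.

If $w_D(\ell)=0$, then $U_D(\ell)\le|\mathcal N_\ell|<D$, so every point of $\mathcal N_\ell$ has weight one. The nets are nested, so all these scales together use fewer than $D$ locations. Hence $\nu\in\mathcal M_D$.

*Error.* A cluster with one leak contributes no variance. In any other cluster, $\pi_\ell(u)$ is within $6\ell$ of the center of the ball, so the variance is at most $(2\tau_\ell)^2\cdot6\ell$. By (7), $\mathbb E\|\nu-\mathbb E\nu\|^2\le24D$.

The bias is $\mu-\mathbb E\nu=\sum_\ell\beta_\ell$, where $\beta_\ell$ is the sum of $s_u\mathbf 1_{(\pi_\ell(u),u]}$ over the leaks removed at scale $\ell$. We have $\beta_1=0$ and $\|\beta_\ell\|_1\le4n_\ell\ell\tau_\ell$. For $\ell\ge2$, the leaks contributing to one coordinate of $\beta_\ell$ lie in a ball of radius $2\ell$ and survived scale $\ell/2$. Thus $\|\beta_\ell\|_\infty\le\tau_{\ell/2}\le2\tau_\ell$. Consequently
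$$\|\mu-\mathbb E\nu\|^2\le2\sum_\ell\|\beta_\ell\|_1\sum_{\ell'\ge\ell}\|\beta_{\ell'}\|_\infty\le2\sum_\ell4n_\ell\ell\tau_\ell\cdot7\tau_\ell\le56D .$$
Some realization of $\nu$ therefore has squared error at most $80D$. $\square$

**The estimator.** For a large universal constant $C_1$, let $(\hat\mu,\hat D)$ minimize $\|Y-\nu\|^2+C_1D$ subject to
$$1\le D\le N+1,\qquad \nu\in\mathcal M_D\cap(N^{-2}\mathbb Z)^N,\qquad\|\nu-Y\|_\infty\le20N .$$
Break ties by a fixed rule. If no pair is feasible, put $\hat\mu=Y$.

*Proof of (3).* Fix $\mu\in\Theta_T(a)$. Iterating Proposition 7 and applying Dudley's entropy bound gives
$$\mathbb E\sup_{\nu\in\mathcal M_D,\ \|\nu-\mu\|\le t}\langle G,\nu-\mu\rangle\le C_0t\sqrt D \tag{8}$$
whenever the index set is nonempty, with a universal $C_0\ge1$. Take $C_1=(32C_0)^2$ and put
$$Z_D=\sup_{\nu\in\mathcal M_D}\Big\{2\langle G,\nu-\mu\rangle-\tfrac12\|\nu-\mu\|^2\Big\}.$$
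Let $x\ge C_1D$ and $t_i=2^i\sqrt x$. If $Z_D>x$, then for some $i\ge0$ the supremum in (8) at radius $t_i$ exceeds $t_i^2/16$. Its mean is at most $t_i^2/32$, so Gaussian concentration bounds the probability of this by $e^{-t_i^2/2048}$. Hence $\mathbb P(Z_D>x)\le Ce^{-cx}$. A union bound over $D$ shows that $Z=\max_D(Z_D-C_1D)_+$ has expectation at most $C$.

Now let $D=D_T(a)$. The leaks of $\mu$ satisfy $\sum_v f_D(s_v)\le\sum_i f_D(a_i)<D$. Take $\nu$ from Proposition 8 and round its leaks down to multiples of $N^{-2}$. The result, still called $\nu$, lies in $\mathcal M_D$ and satisfies $\|\nu-\mu\|\le\sqrt{80D}+1\le14N$. On the event $\|G\|_\infty\le6N$ it is feasible, and comparing objective values gives
$$\tfrac12\|\hat\mu-\mu\|^2\le Z+\|\nu-\mu\|^2+2|\langle G,\nu-\mu\rangle|+C_1D .$$
The right side has expectation at most $CD$. The complementary event has probability at most $2Ne^{-18N^2}$, and $\|\hat\mu-\mu\|\le20N^{3/2}+\|G\|$ always holds. That event therefore contributes at most $C$ to the risk. $\square$

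**Computation.** Tamir's algorithm [10] minimizes $\sum_y F_y(\operatorname{dist}(y,A))$ over sets $A$ of at most $D$ vertices of a tree, for arbitrary nondecreasing functions $F_y$, in $O(DN^2)$ operations. With step functions it computes $U_D(r)$, and hence all the weights.

For each $D$, the estimator is then found by dynamic programming from the leaves. For each value of $\nu_v$ and each total weight up to $5D$, store the least squared error on the subtree of $v$. Merge the children one at a time, recording their total weight and the sum of their flow values. Require $\nu_v$ to be at least this sum, and add the weight $g_D(v)$ if the inequality is strict. Each $\nu_v$ has $O(N^3)$ possible values and each partial sum has $O(N^4)$, so the computation is polynomial.

Finally, the zero estimator has risk at most $h|a|^2$ on $\Theta_T(a)$. Together with (3), this proves the upper bound in (2).

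## 4 The lower bound

**Proposition 9.** *If $\sum_i f_D(a_i)\ge D$, then $R(\Theta_T(a))\ge cD$.*

We use Fano's inequality in the following form.

**(F)** Let $m\ge16$ and $t^2=m/128$. Suppose that at least $2^{m/4}$ vectors lie within squared distance $6t^2$ of one point. Suppose also that their restrictions to a coordinate set $E$ are at pairwise squared distance at least $t^2/2$. If the mean is drawn uniformly from these vectors, every estimator has expected squared error at least $t^2/16$ on $E$.

Indeed, the mutual information is at most $3t^2$, and $3t^2+\log2\le\frac12\log2^{m/4}$. Nearest-point decoding on $E$ thus fails with probability at least $1/2$, and a failure forces squared error at least $t^2/8$.

*Proof of Proposition 9.* We first combine the entries of the profile into leaks of convenient sizes. For each power of two $m\le w_D(1)$, let $r_m$ be the largest $r$ with $w_D(r)\ge m$, and put $b_m=\frac18\sqrt{m/r_m}$. Then $b_m$ increases with $m$, and
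$$W_D(r_m)\ge D(2^m-1),\qquad f_D(s)\le2\max_m\ m\min\{1,s/(8b_m)\}. \tag{9}$$
Assign each index $i$ to an $m$ that attains the maximum for $s=a_i$, and put $\theta_i=\min\{1,a_i/(8b_m)\}$.

For each $m$, greedily split the assigned indices into *bundles of level $m$*, each with $1/8\le\sum\theta_i\le2$, and a remainder with $\sum\theta_i<1/8$. A bundle of level $m$ can supply one leak of any size up to $b_m$ at any vertex. The possible levels sum to at most $2D$. By (9), the levels of all the bundles therefore sum to at least
$$\tfrac12\big(D/2-2D/8\big)=D/8 .$$

We also need a geometric observation. Consider disjoint segments $I$ with a common anchor $z$. The route from $z$ to one of the ends of $I$, say $y_I$, traverses at least half of $I$. Let $I'$ be the traversed part. It is a terminal piece of the route, and
$$|I'|\ge|I|/2,\qquad\operatorname{dist}(z,y_I)\le3|I|\le6|I'| . \tag{10}$$
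For two different segments $I,J$,
$$I'\text{ misses the route to }y_J,\quad\text{or}\quad J'\text{ misses the route to }y_I. \tag{11}$$
Otherwise the common initial part of the two routes would contain an edge of $I'$ and an edge of $J'$. The later of these edges would lie in both $I'$ and $J'$, which are disjoint.

*Case 1: the levels below $16$ sum to at least $D/16$.* Some level $m\le8$ has at least $cD$ bundles. Keep at most $D$ of them and, using (9), give them disjoint segments $I$ of length at least $r_m$. Each bundle independently places a leak of size $1/(8\sqrt{|I|})\le b_m$ at a uniformly chosen end of its segment. The resulting means form a cube with orthogonal edges of length $1/8$. The Bayes risk is a constant multiple of its dimension, and so is at least $cD$.

*Case 2: some bundle has level $m\ge\max\{16,D/32\}$.* We use this bundle alone, with $t^2=m/128$. By (9), one anchor $z$ serves at least $2^{m/2}$ disjoint segments of length at least $r_m$. Sort them into the length classes $[\ell,2\ell)$, where $\ell=2^ir_m$.

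If one class has at least $2^{m/4}$ members, take the flows $t\chi_{y_I}/\sqrt\ell$ for $I$ in that class. By (10) and (11), they satisfy (F) with center $t\chi_z/\sqrt\ell$ and $E=T$.

Otherwise at least $2^{m/4}$ classes are nonempty. Some path from the root then contains vertices $v_i$ of depth $2^ir_m$ for $0\le i<2^{m/4}$. The flows $t\chi_{v_i}/\|\chi_{v_i}\|$ have norm $t$ and pairwise squared distance at least $(2-\sqrt2)t^2$, so they satisfy (F).

In both situations the leak has size at most $t/\sqrt{r_m}\le b_m$. The risk is at least $t^2/16\ge cD$.

*Case 3: neither case holds.* The levels that are at least $16$ sum to at least $D/16$, and each is below $D/32$. List these bundles by decreasing level and pair consecutive ones, giving each pair the smaller of its two levels. The levels of the pairs sum to at least $D/64$. This remains true if we keep only $D$ pairs when there are more. A pair of level $m$ can supply two leaks, each of size up to $b_m$.

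For each level $m$, take a family of segments given by (9). It contains at least $D$ disjoint groups, each made of $2^{m-2}$ segments with a common anchor, because forming such groups leaves fewer than $D2^{m-2}$ segments unused. Give each pair of level $m$ its own group.

Segments of different levels may overlap, and we remove most of the overlap by thinning. Independently in each group of level $m$, retain $2^{m/2}$ segments chosen uniformly at random. For a retained $I$, let $I''$ be the part of $I'$ that lies in no retained segment of another level. An edge belongs to at most one segment of each level. So, given the choices at level $m$, each edge of $I'$ is lost with probability at most
$$\sum_{m'=16,32,\dots}2^{2-m'/2}\le\frac1{32}.$$

Call a retained segment *good* if $|I''|\ge|I'|/2$. Call a group good if at least half of its retained segments are good. Two applications of Markov's inequality show that each group is good with probability at least $7/8$. Fix an outcome in which the levels of the good groups sum to at least $cD$.

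A good group of level $m$ has at least $2^{m/4}$ good segments. Let $E$ be the union of their parts $I''$. The sets $E$ belonging to different groups are disjoint.

Independently in each good group, choose a good segment $I$ uniformly. With $z$ the anchor of the group and $t^2=m/128$, let its pair supply the flow
$$b_m\chi_z+\frac t{\sqrt{|I'|}}\,(\chi_{y_I}-\chi_z).$$
This is allowed, because $t/\sqrt{|I'|}\le t\sqrt{2/r_m}=b_m$. The sum of these flows defines a prior on $\Theta_T(a)$.

By (10), the choices within a group lie within squared distance $6t^2$ of $b_m\chi_z$. By (11) and goodness, they are at pairwise squared distance at least $t^2/2$ on $E$. Conditionally on the choices in all other groups, (F) gives expected error at least $t^2/16$ on $E$. Summing over the disjoint sets $E$ gives Bayes risk at least $cD$. $\square$

If $D_T(a)\ge2$, Proposition 9 applies with $D=D_T(a)-1$. Also, $\Theta_T(a)$ contains $s\chi_v$ for a deepest vertex $v$ and all $0\le s\le|a|$, so a two-point comparison gives risk at least $c\min\{h|a|^2,1\}$. Thus
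$$R(\Theta_T(a))\ge c\max\big\{D_T(a)-1,\ \min\{h|a|^2,1\}\big\}.$$
Taking the supremum over $a\in\mathcal A$ gives the lower bound in (2). Theorem 1 is proved.

## 5 The star and the path

We prepare two estimates for Corollary 2. The first holds on every tree. Let $D\le N$, and let $2^n$ be the first power of two with $Q(2^n)<D$, so that $n\ge1$. Then
$$\log\Big(1+\frac ND\Big)\le29\sum_{i=0}^{n-1}\log\Big(1+\frac{W_D(2^i)}D\Big). \tag{12}$$
To see this, put $A_i=\mathcal N_{2^i}\cup\{o\}$. By (5), every point of $A_i$ is within $4\cdot2^i$ of $A_{i+1}$. Lemmas 4 and 5, with $K=4$, give
$$|A_i|+D\le(|A_{i+1}|+D)\,(1+W_D(2^i)/D)^{28}.$$
Now (12) follows from $|A_0|=N$, $|A_n|\le D$ and $W_D(1)\ge D$.

The second estimate is for the path:
$$W_D(r)\asymp D\log\Big(1+\frac N{Dr}\Big)\qquad\text{on } P_N,\text{ when } Dr\le N. \tag{13}$$
For the lower bound, take $D$ blocks of length $\lfloor N/D\rfloor$. Anchor each at its first vertex and cut from it pieces of lengths $r,r,2r,4r,\dots$.

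For the upper bound, classify the segments by a nearest anchor, and by whether they contain it, lie above it, or lie below it. Within a class, each segment is at least half as long as all the nearer ones together. A class of total length $\lambda$ therefore has at most $C\log(1+\lambda/r)$ members. Concavity, applied to the at most $3D$ classes, proves (13).

*Proof of Corollary 2(a).* Over profiles with $k$ entries, the maximum of $\sum_i f_D(a_i)$ is $kw_D(1)$. Put $x=W_k(1)/k\ge1$ and $m=\lfloor\log_2(1+x)\rfloor$.

For $D=k(m+1)$, (4) gives $kw_D(1)\le km<D$. For $D=km'$ with $m'=\lceil m/2\rceil$, we have $1+W_D(1)/D\ge2^m/m'\ge2^{m'}$, so $kw_D(1)\ge D$. Theorem 1 and Lemma 3 give $R^0_T\asymp km$, which is the stated formula.

Always $W_k(1)\le N$, with equality on the star, so the star is hardest. Estimate (13) gives the rate on the path.

On an arbitrary tree, use (12) with $D=k$. There are $k$ disjoint segments of length $2^{n-1}$. Cutting each into $n$ pieces of lengths $1,1,2,4,\dots$ shows that $x\ge n$. Hence $\log(1+N/k)\le29x^2$, and so $\log(1+x)\ge c\log\log(16N/k)$. $\square$

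*Proof of Corollary 2(b).* The class is the union of the sets $\Theta_T(a)$ with $\sum_i a_i^p\le V^p$, and the largest total $|a|$ is $V$. Since $\min\{x,y\}\le x^{1-p}y^p$, we have $f_D(s)\le s^p\Lambda_T(D)$. Thus $D_T(a)\le D_p$ for all these profiles.

Conversely, suppose that $D=D_p-1\ge1$. Choose $r$ attaining $\Lambda_T(D)$, and put $w=w_D(r)$ and $s=\sqrt{w/r}$. Then $(V/s)^p\ge D/w\ge1$. The profile made of $\lfloor(V/s)^p\rfloor$ copies of $s$ has $\sum_i f_D(a_i)\ge D/2$. Lemma 3 and Theorem 1 now give the formula for $R_T^p$.

We next show that
$$c_p\Lambda_{S_N}(D)\le\Lambda_T(D)\le C_p\Lambda_{P_N}(D). \tag{14}$$
All three vanish for $D>N$, so let $D\le N$. By (4), $w_D(r)\le\log_2(1+N/(Dr))$, and $w_D(r)=0$ for $r>N/D$. Hence $\Lambda_T(D)\le C_p(N/D)^{p/2}$. On the path, the choice $r=\lfloor N/D\rfloor$ gives $\Lambda_{P_N}(D)\ge(N/(2D))^{p/2}$. This proves the right inequality.

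On the star, $\Lambda_{S_N}(D)\le2m^{1-p/2}$ with $m=\min\{D,\lfloor\log_2(1+N/D)\rfloor\}$. If $w_D(1)=D$ on $T$, the left inequality is immediate. Otherwise the truncation is inactive for every $r$, and (12) gives
$$m\le C\sum_{i\ge0}w_D(2^i)\le C\Lambda_T(D)^{2/(2-p)}\sum_{i\ge0}2^{-ip/(2-p)}\le C_p\Lambda_T(D)^{2/(2-p)} .$$
This proves (14).

In the definition of $D_p$, multiplying $\Lambda_T$ by a constant is the same as multiplying $V$ by a constant depending on $p$. Replacing $V$ by $\lambda V$ with $\lambda\ge1$ increases the minimax risk by a factor of at most $\lambda^2$, as one sees by rescaling and adding independent noise. Since also $2\le h\le N$, the formula for $R_T^p$ and (14) give the comparison. $\square$

*Proof of Corollary 2(c).* Let $D\le N$, and write $x=s\sqrt{N/D}$ and $y=N/(Dr)$. By (13), $w_D(r)\asymp\min\{D,\psi(y)\}$ for $y\ge1$, and $w_D(r)=0$ for $y<1$. Every point of $[1,N/D]$ is within a factor of two of an available value of $y$. The $r$-th term of $f_D(s)$ is $\min\{w_D(r),x\sqrt{w_D(r)/y}\}$.

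For $x\le1$ the largest term is of order $x$. For $x\ge1$, take $y\asymp\min\{x,N/D\}$ for a lower bound. The terms with $y\le x^3$ are no larger in order, and those with $y>x^3$ are bounded by a constant. In both ranges,
$$f_D(s)\asymp\min\big\{D,\ \psi(\min\{x,N/D\})\big\}.$$

The sum defining $D_\psi$ is nonincreasing in $D$. Hence $D_{P_N}(a)\le CD_\psi$, and also $D_{P_N}(a)\le N+1$. If $D_\psi\ge2$, then $\sum_i f_D(a_i)\ge cD$ at $D=\min\{N,D_\psi-1\}$, and Lemma 3 gives the matching lower bound. $\square$

## 6 Scope and related work

The closest result is Wang's [11]. It gives the minimax rate on every tree under a root budget, together with efficient estimators, one of which adapts to the budget. Corollary 2(b) at $p=1$ restates that rate, and the ordering of trees at $p=1$ can already be read from Wang's formula. The crossing form of (1) and the truncation at $D$ follow that paper. So does the use of ancestor nets, product priors over groups, and a tree recursion on discretized flows. Ancestor covering numbers appear earlier in Lifshits and Linde [7].

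The argument of [11] covers the whole budget class by a finite set. A class with a few large leaks has no useful cover of this kind, and its rate is local. The anchored count $W_D(r)$, Lemma 6, and the thinning across levels in Section 4 are what allow arbitrary profiles here.

The two endpoint rates in Corollary 2(a) are known in their classical forms. The path rate is that of Gao, Han and Zhang [5] for piecewise constant isotonic sequences, and our alternatives at geometrically spaced lengths follow theirs. The star rates are those of sparse Gaussian means [1, 3]. The contribution here is the rate for every other tree and profile, and the resulting comparison of all trees.

Several other tools are standard. The anchored segments resemble a Whitney decomposition, and the sampling in Proposition 8 is Maurey's method [9]. The selection of $D$ is penalized model selection as in [1]. The link between local entropy and minimax risk goes back to Le Cam and Birgé; see [8] for convex constraints.

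All rates are up to constants, which we have not optimized. The tree and the noise level are assumed known. The running time is polynomial, but of higher degree than that of the known-budget estimator in [11]. Our comparisons concern minimax risk, so they are compatible with the different orderings found in [2, 4] for projection onto the flow cone.
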